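\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Minimax Optimality of Convex Regularization in\\ Overparameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear model $y=X\beta_\star+\sigma\epsilon$ in arbitrary dimension, with general feature covariance, when $\beta_\star$ lies in a compact convex set $\Theta$. The best weighted $\ell_2$ penalty can miss the minimax prediction risk by a polynomial factor, and so can least squares constrained to $\Theta$. We prove that for \emph{every} $\Theta$, some convex penalty attains the minimax risk up to constants. Under fixed design the loss is an absolute constant factor, at most $16$ if $\Theta$ is symmetric. Under sub-Gaussian random design and at every noise level, including zero, a deterministic convex penalty with $n$ samples is within a constant factor of the best estimator with $n/C$ samples, outside an event of exponentially small probability. For $p\ge Cn$, a minimum-penalty interpolator is optimal among all interpolators in the same sense. The penalty is built from the optimal transport map that sends the observation to pure noise. Finally, on hyperrectangles aligned with the covariance, we show that the optimally weighted ridge estimator of Wu and Xu is within a factor $\pi^2$ of minimax, and that $\pi^2$ is sharp.
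\end{abstract}

\section{Introduction}

We observe $n$ independent samples from the regression model
\[
y_i=x_i^\top\beta_\star+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\]
where $x_i\in\R^p$ has covariance $\Sigma_x$, the noise $\epsilon_i$ is standard Gaussian, and $p$ may be much larger than $n$. The usual way to bring in prior knowledge of $\beta_\star$ is to choose a convex penalty $J$ and compute
\begin{equation}\label{eq:est}
\hat\beta_J\in\argmin_{\beta\in\R^p}\ \frac1{2n}|y-X\beta|^2+J(\beta).
\end{equation}

Wu and Xu \cite{WX} asked which penalty is best among the weighted $\ell_2$ penalties $\lambda\beta^\top\Sigma_w\beta$. In the proportional limit, and for $\Sigma_w$ commuting with $\Sigma_x$, they showed that each eigendirection should be weighted by the inverse of the signal energy in it. Their result compares ridge estimators with one another. Behind it is a broader question:
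\begin{center}
\emph{If the penalty is chosen as well as possible, is regularized least squares as good as any estimator?}
\end{center}

We study this question in the minimax sense, over an arbitrary convex class $\Theta$ of signals. For the two standard choices of $J$ the answer is no. Quadratic penalties give linear estimators, which lose a polynomial factor on the $\ell_1$ ball \cite{DLM}. The indicator of $\Theta$ gives constrained least squares, which also loses a polynomial factor on some convex sets \cite{Cha}, including natural ones \cite{AJPU,KGGS}. The procedures known to be optimal on general convex classes search through nets or packings \cite{Bir,Men,Ney1} and are not of the form \eqref{eq:est}. It is therefore natural to suspect that convexity of the penalty is itself the obstacle. We show that it is not. Our contributions are the following.

\begin{itemize}[leftmargin=*,itemsep=1mm]
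\item \textbf{A Minimax Convex Penalty for Every Convex Class.} In Section~\ref{sec:transport} we construct, for every compact convex set, a convex penalty that is minimax under fixed design up to an absolute constant (Theorem~\ref{thm:means}). For symmetric sets the constant is at most $16$.
\item \textbf{Overparameterized Regression and Interpolation.} In Section~\ref{sec:regression} we prove the corresponding result for out-of-sample prediction, for all $n$, $p$, $\Sigma_x$ and $\sigma\ge0$ (Theorem~\ref{thm:main}). At low noise the comparison allows a constant factor in the sample size. We also show that a convex implicit bias suffices for optimal interpolation (Theorem~\ref{thm:interp}).
\item \textbf{The Exact Cost of Weighted $\ell_2$ Regularization.} In Section~\ref{sec:l2} we return to the setting of \cite{WX}, where the prior knowledge is the size of each coordinate. There the weighted ridge estimator loses at most a factor $\pi^2$, and in the worst case an explicit convex penalty gains all of it (Theorem~\ref{thm:pi}).
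\end{itemize}

\noindent\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for its closed balls, and $\|\beta\|_{\Sigma_x}=|\Sigma_x^{1/2}\beta|$. The vector $g$ is standard Gaussian, with law $\gamma$. For a bounded set $S$ we put $\omega(S)=\E\sup_{w\in S}\ip gw$ and $\rad(S)=\sup_{w\in S}|w|$. A \emph{convex penalty} is a proper, lower semicontinuous convex function with values in $\R\cup\{\infty\}$.

\section{Related Works}

\textbf{Optimal Weighted Regularization.}
Linear estimators are asymptotically minimax on ellipsoids \cite{Pin}, and within a factor $1.25$ of minimax on hyperrectangles in the sequence model \cite{DLM}. Ellipsoids under random design are treated in \cite{PWX,AL}. Recent work replaces ridge by an optimal spectral filter \cite{SKD,LGH}. Neykov \cite{Ney2} gives efficient, nearly minimax estimators on certain type-2 bodies; his regression results require $n\gtrsim p$. We place no geometric condition on the convex set.

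\smallskip
\noindent\textbf{Estimation over General Convex Sets.}
Local entropy governs minimax rates \cite{Bir,YB}. Neykov \cite{Ney1} proved that it gives the rate for every bounded convex set in the sequence model, and Mendelson \cite{Men} used it to go below the Gaussian width bound under random design. Our lower bounds belong to this line of work. The new point is that the rate is attained by \eqref{eq:est}. To our knowledge this was not known even in the sequence model. Kur, Putterman and Rakhlin \cite{KPR} combined concentration with entropy to show that the \emph{variance} of constrained least squares is at most of the minimax order, so that its failures come from bias. We use a similar combination, for an estimator whose whole error, bias included, is sub-Gaussian.

\smallskip
\noindent\textbf{Limits of Convex Penalties.}
Celentano and Montanari \cite{CM} showed that for i.i.d.\ priors in the proportional limit, convex penalties generally do not reach the Bayes risk; see \cite{TYR} for rotationally invariant designs. Those results concern exact risks under a given prior. Ours concern the worst case over a convex class, up to constants.

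\smallskip
\noindent\textbf{Transport and Denoising.}
Optimal transport has been used to build denoisers whose output has the law of the \emph{signal} \cite{GS}. We instead require the residual to have the law of the \emph{noise}. Our main external tool is Caffarelli's contraction theorem \cite{Caf}. Couplings with bounded displacement for log-Lipschitz perturbations of a Gaussian appear in \cite{KMP}; we need a property of this kind for the Brenier map itself.

\section{Setup and Assumptions}\label{sec:setup}

\begin{assumption}\label{ass:class}
The class $\Theta\subset\R^p$ is nonempty, compact and convex.
\end{assumption}
\begin{assumption}\label{ass:design}
The design is $X=Z\Sigma_x^{1/2}$ with $\Sigma_x\succ0$. The entries of $Z\in\R^{n\times p}$ are i.i.d.\ with mean zero, variance one and sub-Gaussian norm at most $\kappa$. The noise $\epsilon\sim N(0,I_n)$ is independent of $Z$, and $\sigma\ge0$.
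\end{assumption}

Constants $C,c,c_0,\ldots$ depend only on $\kappa$, and are absolute in statements that do not involve $Z$. The minimax excess prediction risk with $m$ samples is
\[
R^*(m)=\inf_{\hat\beta}\ \sup_{\beta_\star\in\Theta}\ \E\|\hat\beta-\beta_\star\|_{\Sigma_x}^2 ,
\]
where the infimum is over all estimators, which may use $\Theta$, $\Sigma_x$ and $\sigma$. With $\theta=\Sigma_x^{1/2}\beta_\star$ and $K=\Sigma_x^{1/2}\Theta$, the model becomes $y=Z\theta+\sigma\epsilon$ with $\theta\in K$, and the loss becomes Euclidean.

We also use the normal means model $z=\theta+g$ over a compact convex set $K$, and write $M(K)$ for its minimax risk under squared Euclidean loss.

Call a set \emph{$\delta$-separated} if its points are at mutual distances greater than $\delta$. The local entropy of $K$ is
\[
H(\delta)=\max_{x\in K}\ \max\big\{\log\#A:\ A\subset K\cap B(x,72\delta)\text{ is $\delta$-separated}\big\}.
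\]
A small minimax risk forces a small local entropy.

\begin{lemm}\label{lem:lower}
Let $\rho>0$ and $\delta^2=33\rho$.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item If $M(K)\le\rho$, then $H(\delta)\le C(1+\delta^2)$ and $\min\{\diam(K)^2,1\}\le16\rho$.
\item If $m\ge1$ and $R^*(m)\le\rho$, then, with $\delta^2/0=\infty$,
\[
H(\delta)\le C\big(1+m\min\{1,\delta^2/\sigma^2\}\big)\qquad\text{and}\qquad \min\{\diam(K)^2,\sigma^2/m\}\le16\rho .
\]
\end{enumerate}
\end{lemm}

The proof is by Fano's inequality. When $\sigma=0$ one observation can carry unlimited information, so we perturb the packing inside $K$ in a way that limits this to a constant per sample.

\section{A Penalty from Optimal Transport}\label{sec:transport}

Let $\cF(K)$ be the set of $1$-Lipschitz maps $\eta:\R^p\to K$ of the form $\eta=\nabla\Phi$ with $\Phi$ convex. By Moreau's characterization of proximal maps \cite{Mor}, the function $J_\eta=\Phi^*-|\cdot|^2/2$ is a convex penalty, where $\Phi^*$ is the convex conjugate, and
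\begin{equation}\label{eq:prox}
\eta(z)=\argmin_b\ \tfrac12|z-b|^2+J_\eta(b),\qquad
|\eta(z)-\eta(z')|^2\le\ip{z-z'}{\eta(z)-\eta(z')}.
\end{equation}
Since $\Phi(z)\le\Phi(0)+\max_{\theta\in K}\ip\theta z$, the penalty is infinite outside $K$. The next lemma is the key step.

\begin{lemm}\label{lem:transport}
Let $\theta$ have any distribution $\mu$ on a compact convex set $K$, and let $z=\theta+g$ with $g$ independent of $\theta$. There is $\eta\in\cF(K)$ such that the residual $\hat g=z-\eta(z)$ is exactly standard Gaussian. The error $u=\eta(z)-\theta$ satisfies
\begin{equation}\label{eq:u}
u\in K-K,\qquad \E e^{\ip hu}\le e^{2|h|^2}\ \text{ for all }h\in\R^p,\qquad \E\ip gu=\tfrac12\E|u|^2 .
\end{equation}
\end{lemm}

The error can be written in two ways. It is a difference of two points of $K$, and it is also the difference $g-\hat g$ of two standard Gaussian vectors. A sub-Gaussian vector confined to a set of small local entropy must be short. This bounds the average risk under every prior, and the minimax theorem then gives one map that works for all $\theta$. Define the risk and the degrees of freedom by
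\[
L(\eta,\theta)=\E|\eta(\theta+g)-\theta|^2,\qquad \df(\eta,\theta)=\E\ip g{\eta(\theta+g)}\ge0 .
\]

\begin{prop}\label{prop:entropy}
For every compact convex $K$ and every $\delta>0$ there is $\eta\in\cF(K)$ with
\[
\sup_{\theta\in K}\ \big[L(\eta,\theta)+\df(\eta,\theta)\big]\ \le\ 864\,\delta^2+32\big(H(\delta)+1\big).
\]
\end{prop}

\begin{theo}\label{thm:means}
There is an absolute constant $C$ with the following property. For every compact convex $\Theta$, every deterministic $X\in\R^{n\times p}$ and every $\sigma>0$, there is a convex penalty $J$ such that
\[
\sup_{\beta_\star\in\Theta}\E|X(\hat\beta_J-\beta_\star)|^2\ \le\ C\,\inf_{\hat\beta}\sup_{\beta_\star\in\Theta}\E|X(\hat\beta-\beta_\star)|^2 .
\]
If $\Theta=-\Theta$, one can take $C=16$.
\end{theo}

One cannot take $C=1$. For $K=[-\tau,\tau]$ with $1<\tau\le1.05$, the unique minimax estimator is $\tau\tanh(\tau z)$ \cite{CS}, which is not $1$-Lipschitz.

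\begin{remark}
The construction is explicit for a Gaussian prior $N(0,\Gamma)$. There $\eta=I-(I+\Gamma)^{-1/2}$, and $J_\eta$ is a weighted $\ell_2$ penalty with weighting matrix $\Gamma^{-1}\big(I+(I+\Gamma)^{1/2}\big)$. In directions of weak signal this is about twice the weighting $\Gamma^{-1}$ of \cite{WX}.
\end{remark}

\section{Optimal Convex Regularization under Random Design}\label{sec:regression}

\subsection{The regularized estimator}

We now require the penalty to be fixed before the features are drawn, and we measure the risk out of sample.

\begin{theo}\label{thm:main}
There is $C=C(\kappa)$ such that the following holds under Assumptions~\ref{ass:class} and~\ref{ass:design}. Let $\rho>0$ satisfy either
\[
\text{(a)}\quad \rho\ge R^*(\lfloor n/C\rfloor),\qquad\text{or}\qquad\text{(b)}\quad R^*(n)\le\rho\le\sigma^2/C .
\]
Then there is a deterministic convex penalty $J$, infinite outside $\Theta$, such that for every $\beta_\star\in\Theta$ there is an event $G$ with
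\[
\P(G^c)\le Ce^{-n/C},\qquad \E\Big[\|\hat\beta_J-\beta_\star\|_{\Sigma_x}^2\,\ind_G\Big]\le C\rho ,
\]
for any choice of minimizer in \eqref{eq:est}. In particular,
\begin{equation}\label{eq:expect}
\sup_{\beta_\star\in\Theta}\E\|\hat\beta_J-\beta_\star\|_{\Sigma_x}^2\le C\rho+Ce^{-n/C}\diam(K)^2 .
\end{equation}
\end{theo}

The constant does not depend on $p/n$, on the spectrum of $\Sigma_x$, on its alignment with $\Theta$, or on the noise level. Case (b) gives optimality at the same sample size whenever the minimax excess risk is a small fraction of $\sigma^2$. Case (a) covers every regime, including noiseless regression. It also gives optimality at the same sample size whenever $R^*(\lfloor n/C\rfloor)=O(R^*(n))$, as for power-law learning curves. By Lemma~\ref{lem:lower}(ii), the last term of \eqref{eq:expect} is $O(\rho)$ if $\diam(K)^2\le e^{n/(2C)}\sigma^2$.

\paragraph{The role of the degrees of freedom.}
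In the asymptotics of \cite{WX}, a ridge estimator acts as a shrinkage rule in a normal means model, and $\lambda$ has the sign of $1-\df/n$. A rule with more than $n$ degrees of freedom thus corresponds to negative regularization, however small its risk. The last identity in \eqref{eq:u} rules out this difficulty, because it ties the degrees of freedom to the risk. In the proof, the bound on $\df$ becomes a bound on the Gaussian width of the sets on which the design has to be well conditioned.

\subsection{Minimum-penalty interpolation}

Wu and Xu also optimize the ridgeless limit, which is the interpolator of least weighted norm. Its convex counterpart is
\[
\hat\beta^{\,0}_{J}\in\argmin\{J(\beta):\ X\beta=y\}.
\]

\begin{theo}\label{thm:interp}
In the setting of Theorem~\ref{thm:main}, suppose also that $p\ge Cn$. Then there is a deterministic, finite and differentiable convex penalty $J_0$ such that for every $\beta_\star\in\Theta$ there is an event $G$, on which $\hat\beta^{\,0}_{J_0}$ exists, with
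\[
\P(G^c)\le Ce^{-n/C},\qquad \E\Big[\|\hat\beta^{\,0}_{J_0}-\beta_\star\|_{\Sigma_x}^2\,\ind_G\Big]\le C\rho+\frac{2\sigma^2n}{p}.
\]
Conversely, every estimator that interpolates whenever $X$ has rank $n$ has worst-case risk at least $\max\{R^*(n),\ \sigma^2n/(4p)\}$.
\end{theo}

The cost $\sigma^2n/p$ of fitting noise, and the idea of correcting a good estimator by a minimum-norm fit of its residuals, are due to \cite{MVSS}. Theorem~\ref{thm:interp} shows that a single convex penalty achieves this for every convex class.

\section{Comparison with Weighted $\ell_2$ Regularization}\label{sec:l2}

In general the penalty in Theorem~\ref{thm:main} cannot be quadratic. Take the $\ell_1$ ball with $\Sigma_x=I$ and $\sigma=0$. Averaging over the vertices shows that every estimator linear in $y$ has worst-case risk at least $1-n/p$, whereas basis pursuit has error of order at most $\log(p)/n$.

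The setting of \cite{WX} is different. There one knows the size of $\beta_\star$ along each eigenvector of $\Sigma_x$, which corresponds to a hyperrectangle. In that case we can determine exactly how much is lost by using their weighting.

\begin{theo}\label{thm:pi}
Let Assumption~\ref{ass:design} hold with $\Sigma_x$ diagonal and the entries of $Z$ symmetric. Let $\Theta=\prod_j[-\tau_j,\tau_j]$ with all $\tau_j>0$, and put $\Sigma_w=\diag(\tau_j^{-2})$.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item For all $n$, $p$ and $\sigma>0$, the estimator $(X^\top X+\sigma^2\Sigma_w)^{-1}X^\top y$ has worst-case risk at most $\pi^2R^*(n)$. For $\sigma=0$ the same holds for the interpolator that minimizes $\beta^\top\Sigma_w\beta$.
\item The factor $\pi^2$ is sharp. Let $Z$ be Gaussian, $\Sigma_x=I$, $\tau_j=1$, $\sigma=0$ and $n=p-1$. Every estimator linear in $y$ has worst-case risk at least $1$. For $0<a<\pi/2$, let $J(\beta)=-\sum_j\log\cos(a\beta_j)$ if $\max_j|\beta_j|<\pi/(2a)$, and $J(\beta)=\infty$ otherwise. Then $\hat\beta^{\,0}_J$ has worst-case risk at most $1/(4a^2)+o(1)$ as $p\to\infty$. Hence $R^*(p-1)\to1/\pi^2$.
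\end{enumerate}
\end{theo}

The corresponding constant in the sequence model is less than $1.25$ \cite{DLM}. There the cosine prior of Bickel \cite{Bic} and Levit \cite{Lev} changes only a second-order term of the risk. Near the interpolation threshold that term becomes the whole risk.

\section{Conclusion}

On every convex class of signals, least squares with a suitable convex penalty is minimax up to constants, and this persists under overparameterization and without noise. The result is one of existence. The penalty comes from a transport map and a minimax argument, and we do not claim that it can be evaluated efficiently; \cite{Ney2} gives evidence that some convex bodies admit no efficient, nearly minimax estimator. Two statistical questions remain open. One is whether the constant factor in the sample size in Theorem~\ref{thm:main}(a) can be removed. The other is whether a single penalty, multiplied by a scalar, can serve all sample sizes and noise levels, as the optimal weighting of \cite{WX} does within its class.

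\appendix

\section{Proofs omitted in Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:lower}}

We first prove (ii). For $\sigma>0$, the Kullback--Leibler divergence between the laws of the data under $\theta$ and $\theta'$ is $m|\theta-\theta'|^2/(2\sigma^2)$. By convexity, $K$ contains two points at distance $d=\min\{\diam(K),\sigma/\sqrt m\}$. Their laws are at total variation distance at most $1/2$ by Pinsker's inequality, so Le Cam's two-point bound gives $\rho\ge d^2/16$. For $\sigma=0$ this inequality is trivial.

For the entropy bound we may assume $H(\delta)>0$. Let $x$ and $A$ attain the maximum defining $H(\delta)$, put $K_0=K\cap B(x,72\delta)$, and let $w$ be uniform on $A$. Suppose the signal $\theta\in K$ is random, with $|\theta-w|\le\delta/4$ and $(w,\theta)$ independent of $(Z,\epsilon)$. Some estimator has worst-case risk below $\delta^2/32$, so it is within $\delta/4$ of $\theta$ with probability at least $1/2$. On that event its nearest point in $A$ is $w$. Fano's inequality gives
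\begin{equation}\label{eq:fano}
H(\delta)\le2I(w;Z,y)+2\log2 .
\end{equation}
For $\sigma>0$, the choice $\theta=w$ gives $I(w;Z,y)\le m(72\delta)^2/(2\sigma^2)$.

We next choose $\theta$ so that the information is $O(m)$ for every $\sigma\ge0$. Translate so that $x=0$, and let $V$ be the span of $K_0$. Let $\Pi$ be the orthogonal projection of $V$ onto the orthogonal complement of $V\cap\ker Z$ in $V$. It has rank at most $m$, and $Z\theta=Z\Pi\theta$ for $\theta\in V$.

Consider random vectors $\xi\in K_0$ that are independent of $Z$ and have a bounded density on $V$. Let $\mathsf h(\xi)$ be the differential entropy of $\Pi\xi$ in the range of $\Pi$, computed given $Z$ and averaged over $Z$; in rank zero the entropy is $0$. Because $K_0$ is bounded, the density of $\Pi\xi$ is bounded uniformly in $\Pi$, so $\mathsf h(\xi)>-\infty$. For the same reason $\bar{\mathsf h}=\sup_\xi\mathsf h(\xi)<\infty$.

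Pick $\xi$ independent of $w$ with $\mathsf h(\xi)\ge\bar{\mathsf h}-1$, and set $\theta=(1-a)w+a\xi$ with $a=1/576$. Then $\theta$ lies in $K_0$, has a bounded density, and satisfies $|\theta-w|\le144a\delta=\delta/4$. Therefore
\[
I(w;Z,y)\le I(w;\Pi\theta\mid Z)=\mathsf h(\theta)-\mathsf h(\xi)+\E[\operatorname{rank}\Pi]\log(1/a)\le1+m\log576 .
\]
The two information bounds and \eqref{eq:fano} prove (ii).

In the normal means model the divergence is $|\theta-\theta'|^2/2$. The two-point bound, and \eqref{eq:fano} with $\theta=w$, then give (i). \qed

\section{Proofs omitted in Section~\ref{sec:transport}}

\subsection{Proof of Lemma~\ref{lem:transport}}

We use Caffarelli's contraction theorem in the following form \cite{Caf,CP}. \emph{If $\nu$ is a probability measure with finite second moment and a smooth density $e^{-U}$ such that $\nabla^2U\preceq I$, then there is a convex function $\psi$ whose gradient is $1$-Lipschitz and pushes $\nu$ forward to $\gamma$.}

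Let $\nu$ denote both the law of $z$ and its density. Here $\nabla^2U(z)=I-\operatorname{Cov}(\theta\mid z)\preceq I$, so the theorem applies. Put
\[
T=\nabla\psi,\qquad \Phi=|\cdot|^2/2-\psi,\qquad \eta=\nabla\Phi=\mathrm{id}-T .
\]
Since $0\preceq\nabla^2\psi\preceq I$ in the sense of distributions, $\Phi$ is convex and $\eta$ is $1$-Lipschitz. The residual $\hat g=T(z)$ has law $\gamma$.

\paragraph{The map $\eta$ takes values in $K$.}
We use a comparison argument in the style of Aleksandrov's lemma (see \cite{McC}). Fix $h\in\R^p$, and define
\[
s=\max_{b\in K}\ip bh,\qquad f(x)=\Phi(x+h)-\Phi(x),\qquad A=\{x:f(x)>s\}.
\]
The set $A$ is open, so $T(A)$ is $\sigma$-compact and hence Borel. The function
\[
\tilde\psi(x)=\psi(x)-f(x)=\psi(x+h)-\ip hx-|h|^2/2
\]
is convex, with gradient $T(x+h)-h$. Suppose that $T(x+h)-h=T(x')$ for some $x'\in A$. Convexity of $\psi$ and of $\tilde\psi$ gives
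\[
\psi(x)-\psi(x')\ \ge\ \ip{T(x')}{x-x'}\ \ge\ \tilde\psi(x)-\tilde\psi(x'),
\]
so $f(x)\ge f(x')>s$. We have shown that
\begin{equation}\label{eq:incl}
T(x+h)-h\in T(A)\quad\Longrightarrow\quad x\in A .
\end{equation}
Now use in turn that $T$ pushes $\nu$ to $\gamma$, the Gaussian shift formula, and \eqref{eq:incl}:
\begin{align*}
\nu(A)\le\gamma(T(A))&=\E\Big[\ind_{T(A)}(g-h)\,e^{\ip gh-|h|^2/2}\Big]\\
&=\int\ind_{T(A)}\big(T(x+h)-h\big)\,e^{\ip{T(x+h)}h-|h|^2/2}\,\nu(x+h)\,dx\\
&\le\int_A e^{\ip xh+|h|^2/2-\ip{\eta(x+h)}h}\,\nu(x+h)\,dx .
\end{align*}
Since $\nu$ is a mixture of unit Gaussians centered in $K$, we have $\nu(x+h)\le\nu(x)\,e^{s-\ip xh-|h|^2/2}$. Since $\Phi$ is convex, $\ip{\eta(x+h)}h\ge f(x)$. Hence
\[
\nu(A)\le\int_Ae^{s-f(x)}\,\nu(x)\,dx .
\]
But $f>s$ on $A$, so $\nu(A)=0$. As $A$ is open and $\nu$ is positive, $A$ is empty. Thus $\ip{\eta(x)}h\le f(x)\le\max_{b\in K}\ip bh$ for all $x$ and $h$, which means that $\eta(x)\in K$.

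\paragraph{Properties of the error.}
It follows that $u\in K-K$. Since $u=g-\hat g$, the Cauchy--Schwarz inequality gives
\[
\E e^{\ip hu}\le\big(\E e^{2\ip hg}\,\E e^{-2\ip h{\hat g}}\big)^{1/2}=e^{2|h|^2}.
\]
Finally, expanding $\E|g-u|^2=\E|\hat g|^2=\E|g|^2$ gives $\E|u|^2=2\E\ip gu$. \qed

\subsection{Proof of Proposition~\ref{prop:entropy}}

\paragraph{Step 1: reduction to a prior.}
The set $\cF(K)$ is convex. By the Arzel\`a--Ascoli theorem it is compact under locally uniform convergence; the limit is again a gradient of a convex function, because the potentials normalized by $\Phi(0)=0$ also converge. Both $L$ and $\df$ are convex in $\eta$, and jointly continuous in $(\eta,\theta)$ by dominated convergence. For $\ell=L$ and for $\ell=L+\df$, Sion's minimax theorem therefore gives
\begin{equation}\label{eq:sion}
\min_{\eta\in\cF(K)}\ \max_{\theta\in K}\ \ell(\eta,\theta)=\sup_\mu\ \min_{\eta\in\cF(K)}\int\ell(\eta,\theta)\,\mu(d\theta),
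\end{equation}
where $\mu$ ranges over probability measures on $K$. For the map of Lemma~\ref{lem:transport}, the integral equals $\E|u|^2$ in the first case and $\frac32\E|u|^2$ in the second.

\paragraph{Step 2: local entropy of $K-K$.}
Put $r=24\delta$. We claim that an $r/2$-separated subset $\{d_1,\ldots,d_N\}$ of $(K-K)\cap B(0,r)$ has $N\le e^{2H(\delta)}$. The argument is a metric version of Ruzsa's triangle inequality \cite{TV}.

Write $d_i=a_i-b_i$ with $a_i,b_i\in K$. Let $x_1,\ldots,x_q$ be a maximal $3r$-separated subset of $K$. The balls $B(x_j,72\delta)$ cover $K$, so $K$ is covered by at most $qe^{H(\delta)}$ balls of radius $\delta$. Dilation gives covers of $3K$ and $2K$ of the same size, with radii $3\delta$ and $2\delta$. To each triple $(i,j,l)$ assign a pair of these balls that contain
\[
a_i+x_j+x_l\in3K\qquad\text{and}\qquad b_i+x_l\in2K .
\]
Suppose $(i,j,l)$ and $(i',j',l')$ receive the same pair. Subtracting the second point from the first gives
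\[
|(d_i+x_j)-(d_{i'}+x_{j'})|\le10\delta<r/2 .
\]
Then $|x_j-x_{j'}|\le3r$, so $j=j'$. Hence $|d_i-d_{i'}|<r/2$, so $i=i'$. Finally $|x_l-x_{l'}|\le4\delta$, so $l=l'$. The assignment is injective, which gives $Nq^2\le q^2e^{2H(\delta)}$.

\paragraph{Step 3: the length of $u$.}
Let $d_1,\ldots,d_N$ be a maximal $r/2$-separated subset of $\{d\in K-K:|d|=r\}$. Suppose $|u|\ge r$. Since $K-K$ is convex and contains $0$, it contains $ru/|u|$. That point is within $r/2$ of some $d_i$, so $\ip u{d_i/r}\ge\frac78|u|$. In all cases, with an empty maximum equal to $0$,
\[
|u|^2\le r^2+\tfrac{64}{49}\max_i\ip u{d_i/r}_+^2 .
\]
By \eqref{eq:u}, $\P(\ip u{d_i/r}_+^2>x)\le e^{-x/8}$ for $x>0$. By Step 2 and a union bound, the maximum has expectation at most
\[
\int_0^\infty\min\{1,e^{2H(\delta)-x/8}\}\,dx=8\big(2H(\delta)+1\big).
\]
Thus $\frac32\E|u|^2\le864\delta^2+32(H(\delta)+1)$ for every $\mu$, and \eqref{eq:sion} completes the proof. \qed

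\subsection{Proof of Theorem~\ref{thm:means}}

Take $K=X\Theta/\sigma\subset\R^n$, so that $y/\sigma$ follows the normal means model over $K$. For $\eta\in\cF(K)$, define $J(\beta)=\frac{\sigma^2}nJ_\eta(X\beta/\sigma)$ on $\Theta$ and $J=\infty$ elsewhere. By \eqref{eq:prox}, $X\hat\beta_J=\sigma\eta(y/\sigma)$. It therefore suffices to find $\eta$ with $\sup_\theta L(\eta,\theta)\le CM(K)$.

This is trivial if $K$ is a single point. Otherwise $M(K)>0$, and we apply Lemma~\ref{lem:lower}(i) and Proposition~\ref{prop:entropy} with $\delta^2=33M(K)$. The resulting risk is at most $C(M(K)+1)$. It is also at most $\diam(K)^2$, because $\eta$ takes values in $K$. Since $\min\{\diam(K)^2,1\}\le16M(K)$, the first claim follows.

Now let $K=-K$. Fix a prior $\mu$, let $u$ be as in Lemma~\ref{lem:transport}, and put $w=u/\sqrt8$. Then $w\in K$ and $\E e^{\ip hw}\le e^{|h|^2/4}$. We use the law of $w$ as a new prior. Let $z'=w+g'$ with $g'$ an independent standard Gaussian vector, and let $\bar w=\E[w\mid z']$. By the Donsker--Varadhan formula, the divergence of the posterior from the prior is at least $\sup_h\{\ip h{\bar w}-|h|^2/4\}=|\bar w|^2$. Hence
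\[
\E|\bar w|^2\le I(w;z')\le\tfrac12\E|w|^2,
\qquad\text{and so}\qquad
M(K)\ge\E|w|^2-\E|\bar w|^2\ge\tfrac12\E|w|^2=\tfrac1{16}\E|u|^2 .
\]
This holds for every $\mu$, so \eqref{eq:sion} with $\ell=L$ gives the constant $16$. \qed

\section{Proofs omitted in Section~\ref{sec:regression}}

We use three standard facts, valid under Assumption~\ref{ass:design}. In the first two, $S\subset\R^p$ is bounded and contains $0$.
\begin{enumerate}[label=(F\arabic*),itemsep=0mm]
\item \emph{Matrix deviation inequality} \cite{LMPV}. For $x\ge0$, with probability at least $1-2e^{-x^2}$,
\[
\sup_{w\in S}\big||Zw|-\sqrt n\,|w|\big|\le C\big(\omega(S)+x\rad(S)\big).
\]
\item \emph{Talagrand's comparison inequality} \cite[Section 8.6]{Ver}. For a fixed $e\in\R^n$ and $q\ge1$,
\[
\Big\|\sup_{w\in S}\ip{Z^\top e}w\Big\|_{L^q}\le C|e|\big(\omega(S)+\sqrt q\,\rad(S)\big).
\]
\item \emph{Singular values} \cite[Theorem 4.6.1]{Ver}. If $p\ge Cn$, then $\frac p2I\preceq ZZ^\top\preceq2pI$ with probability at least $1-2e^{-cp}$.
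\end{enumerate}

\subsection{From normal means to regression}

The next lemma allows a weighted loss, so that it also covers interpolation.

\begin{lemm}\label{lem:transfer}
There is $c_0>0$ with the following property. Let $\theta\in K$, $\eta\in\cF(K)$ and $k\ge1$ satisfy
\[
L(\eta,\theta)+\df(\eta,\theta)\le k,\qquad \sigma^2+k\le c_0n .
\]
Let $y=Z\theta+\sigma\epsilon$. Let $W$ be a symmetric matrix and $G_0$ an event, both determined by $Z$, with $\frac12I\preceq W\preceq2I$ on $G_0$. Then there is an event $G\subset G_0$ with $\P(G_0\setminus G)\le Ce^{-cn}$ such that any minimizer $\hat b$ of
\[
Q(b)=\tfrac1{2n}(y-Zb)^\top W(y-Zb)+J_\eta(b)
\]
satisfies $\E[|\hat b-\theta|^2\ind_G]\le Ck$.
\end{lemm}

\begin{proof}
Minimizers exist because $J_\eta$ is lower semicontinuous with bounded domain.

\emph{Step 1: a nearby center.} Put $\theta_0=\eta(\theta)$ and $v=\theta-\theta_0$. By \eqref{eq:prox}, $v\in\partial J_\eta(\theta_0)$ and $\E|\eta(\theta+g)-\theta_0|^2\le\df(\eta,\theta)$. Hence $|v|^2\le2L(\eta,\theta)+2\df(\eta,\theta)\le2k$. Define
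\[
D(w)=J_\eta(\theta_0+w)-J_\eta(\theta_0)-\ip vw\ge0,\qquad \Lambda(w)=D(w)+\tfrac12|w|^2 .
\]
Then $\Lambda(w)=\Phi^*(\theta_0+w)-\Phi^*(\theta_0)-\ip\theta w$, so its conjugate is $\Lambda^*(g)=\Phi(\theta+g)-\Phi(\theta)-\ip g{\theta_0}$. By convexity of $\Phi$,
\[
\E\Lambda^*(g)\le\E\ip g{\eta(\theta+g)}\le k .
\]
Let $S_s=\{w:\Lambda(w)\le s^2\}$. Since $\ip gw\le\Lambda(w)+\Lambda^*(g)$, we have
\begin{equation}\label{eq:width}
\omega(S_s)\le s^2+k,\qquad \rad(S_s)\le\sqrt2\,s .
\end{equation}

\emph{Step 2: the random terms.} Let $G_1=\{|Zv|^2\le4n|v|^2\}$. By (F1) with $S=\{0,v\}$, $\P(G_1^c)\le Ce^{-cn}$. Fix $s$ with $10^4k\le s^2\le c_1n$, where $c_1\le1$ is chosen next, and set
\[
\Delta=\sup_{w\in S_s}\Big|\frac{|Zw|}{\sqrt n}-|w|\Big|,\qquad N=\frac\sigma n\sup_{w\in S_s}\ip{W\epsilon}{Zw}.
\]
By (F1) with $x=s$ and \eqref{eq:width}, $\Delta\le Cs^2/\sqrt n$ with probability at least $1-2e^{-s^2}$. Choose $c_1$ so that this bound is at most $s/2$.

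Put $q=s^2\in[1,n]$. Given $Z$, on $G_0$ the vector $W\epsilon$ is centered Gaussian with covariance at most $4I$. The function $e\mapsto(\sup_{w\in S_s}\ip e{Zw})^q$ is convex, so replacing $W\epsilon$ by $2\epsilon$ can only increase its mean. Now apply (F2) conditionally on $\epsilon$, and use $\||\epsilon|\|_{L^q}\le C\sqrt n$. This gives
\[
\|N\ind_{G_0}\|_{L^q}\le C\sigma s^2/\sqrt n\le C\sqrt{c_0}\,s^2 .
\]
Choose $c_0\le10^{-4}c_1$ so small that the right side is at most $s^2/(32e)$. Markov's inequality then gives $\P(G_0\cap\{N>s^2/32\})\le e^{-s^2}$.

\emph{Step 3: localization.} Work on $G_0\cap G_1$, and assume $\Delta\le s/2$ and $N\le s^2/32$. Let $\Lambda(w)=s^2$ and $a=|Zw|/\sqrt n$. Since $y-Z\theta_0=Zv+\sigma\epsilon$ and $|Zv|^2\le8nk$,
\[
Q(\theta_0+w)-Q(\theta_0)\ \ge\ \tfrac14a^2-2a\sqrt{8k}-N+D(w)-|v||w| .
\]
We have $2a\sqrt{8k}\le a^2/8+64k$, and $a^2\ge|w|^2/2-\Delta^2$, and $|v||w|\le2s\sqrt k$. Also $|w|^2/16+D(w)\ge s^2/8$. Therefore
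\[
Q(\theta_0+w)-Q(\theta_0)\ \ge\ \frac{s^2}8-\frac{\Delta^2}8-N-\big(64k+2s\sqrt k\big)\ \ge\ \frac{s^2}8-\frac{3s^2}{32}>0 .
\]
Suppose a minimizer had $\Lambda(\hat b-\theta_0)>s^2$. The function $\Lambda$ is finite, convex and lower semicontinuous on the segment from $0$ to $\hat b-\theta_0$, and hence continuous there. So the segment contains a point $w$ with $\Lambda(w)=s^2$. Convexity of $Q$ gives $Q(\theta_0+w)\le Q(\theta_0)$, a contradiction.

Let $\bar\Lambda$ be the supremum of $\Lambda(\hat b-\theta_0)$ over all minimizers. We have proved that
\[
\P\big(G_0\cap G_1\cap\{\bar\Lambda>s^2\}\big)\le3e^{-s^2}\qquad\text{for }10^4k\le s^2\le c_1n .
\]
Take $G=G_0\cap G_1\cap\{\bar\Lambda\le c_1n\}$. Then $\P(G_0\setminus G)\le Ce^{-cn}$, and integrating the tail gives $\E[\bar\Lambda\,\ind_G]\le10^4k+3$. The lemma follows from $|\hat b-\theta|^2\le4\bar\Lambda+4k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

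In this proof $C$ is the constant in the theorem. It is chosen last, and $C_1,C_2,\ldots$ do not depend on it. If $n<C$, take $G$ empty and let $J$ be $0$ on $\Theta$ and $\infty$ elsewhere. So assume $n\ge C$.

Put $\delta^2=33\rho$, and for $t>0$ let
\[
k=864\,\delta^2/t^2+32\big(H(\delta)+1\big).
\]
The local entropy of $K/t$ at scale $\delta/t$ is $H(\delta)$. Proposition~\ref{prop:entropy} thus gives $\eta\in\cF(K/t)$ with $L+\df\le k$ on $K/t$. Define
\[
J(\beta)=t^2J_\eta\big(\Sigma_x^{1/2}\beta/t\big).
\]
We apply Lemma~\ref{lem:transfer} with $W=I$ to the responses $y/t$, whose noise level is $\sigma/t$. This requires $\sigma^2/t^2+k\le c_0n$, which we arrange by the choice of $t$.

In case (a), let $m=\lfloor n/C\rfloor$ and $t^2=(\sigma^2+\delta^2)/m$. Lemma~\ref{lem:lower}(ii), together with $(\sigma^2+\delta^2)\min\{1,\delta^2/\sigma^2\}\le2\delta^2$, gives
\[
\sigma^2/t^2+k\le C_1m\le C_1n/C,\qquad kt^2\le C_1(\rho+\sigma^2/m).
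\]
In case (b), let $m=n$ and $t^2=2\sigma^2/(c_0n)$. Then $\sigma^2/t^2=c_0n/2$, and Lemma~\ref{lem:lower}(ii) gives
\[
k\le C_1(1+n\rho/\sigma^2)\le2C_1n/C,\qquad kt^2\le C_2(\rho+\sigma^2/m).
\]
In both cases the requirement holds once $C$ is large. Lemma~\ref{lem:transfer} then gives an event $G$ of the stated probability with
\[
\E\big[\|\hat\beta_J-\beta_\star\|_{\Sigma_x}^2\ind_G\big]\le C_3(\rho+\sigma^2/m).
\]
The loss is also at most $\diam(K)^2$, because $\hat\beta_J\in\Theta$. By Lemma~\ref{lem:lower}(ii), $\min\{\diam(K)^2,\sigma^2/m\}\le16\rho$, so the expectation is at most $C_4\rho$. Bounding the loss by $\diam(K)^2$ on $G^c$ gives \eqref{eq:expect}. \qed

\subsection{Proof of Theorem~\ref{thm:interp}}

Let $G_0$ be the event in (F3). As before, the upper bound is trivial for $n<C$. Otherwise take $t$ and $\eta$ from Appendix~\ref{app:main}, and put
\[
\Omega(b)=t^2J_\eta(b/t),\qquad \Omega_0(b)=\min_{b'}\Big\{\Omega(b')+\frac p{2n}|b-b'|^2\Big\},\qquad J_0(\beta)=\Omega_0\big(\Sigma_x^{1/2}\beta\big).
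\]
The Moreau envelope $\Omega_0$ is finite, convex, differentiable and coercive. On $G_0$ the affine space $\{b:Zb=y\}$ is nonempty, so $\Omega_0$ has a minimizer $\hat b$ on it. Let $\hat b'$ attain the minimum defining $\Omega_0(\hat b)$.

The pair $(\hat b,\hat b')$ is a joint minimizer. Hence $\hat b$ is the projection of $\hat b'$ onto the affine space, and $\hat b'$ minimizes
\[
\Omega(b')+\tfrac1{2n}(y-Zb')^\top W(y-Zb'),\qquad W=p\,(ZZ^\top)^{-1}.
\]
On $G_0$ we have $\frac12I\preceq W\preceq2I$. The argument of Appendix~\ref{app:main}, with this $W$, gives an event $G\subset G_0$ of the stated probability with $\E[|\hat b'-\theta|^2\ind_G]\le C\rho$. Moreover,
\[
\hat b-\theta=(I-Z^\dagger Z)(\hat b'-\theta)+\sigma Z^\dagger\epsilon ,
\]
where $Z^\dagger=Z^\top(ZZ^\top)^{-1}$. The two terms are orthogonal, so $|\hat b-\theta|^2\le|\hat b'-\theta|^2+2\sigma^2|\epsilon|^2/p$ on $G_0$. This proves the upper bound.

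For the converse, on $G_0$ every interpolator $b$ satisfies $\sigma^2|\epsilon|^2=|Z(b-\theta)|^2\le2p\,|b-\theta|^2$. The event $G_0$ is independent of $\epsilon$, and has probability at least $1/2$ because $p\ge C$. So the risk is at least $\sigma^2n/(4p)$. The bound $R^*(n)$ holds by definition. \qed

\section{Proofs omitted in Section~\ref{sec:l2}}

\subsection{Proof of Theorem~\ref{thm:pi}}

\paragraph{Part (i).}
Let $\sigma>0$. The risk of the weighted ridge estimator is a constant plus a positive semidefinite quadratic form in $\beta_\star$. Flipping the signs of columns of $X$ preserves its law, so this form is diagonal. The worst-case risk on $\Theta$ therefore equals the average risk over the vertices. A uniformly random vertex has second moment matrix $\Sigma_w^{-1}$, so this average is
\[
\E\tr\big[\Sigma_x(\sigma^{-2}X^\top X+\Sigma_w)^{-1}\big].
\]

Now put the density $\prod_j\tau_j^{-1}\cos^2(\pi\beta_j/(2\tau_j))$ on $\Theta$. It vanishes on the boundary, and its Fisher information matrix is $\pi^2\Sigma_w$. The multivariate van Trees inequality \cite{GL} says that the Bayes error matrix of any estimator is at least the inverse of the sum of the information matrices of the data and the prior. Applying it conditionally on $X$, the Bayes risk $r(\sigma)$ satisfies
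\[
r(\sigma)\ge\E\tr\big[\Sigma_x(\sigma^{-2}X^\top X+\pi^2\Sigma_w)^{-1}\big]\ge\pi^{-2}\,\E\tr\big[\Sigma_x(\sigma^{-2}X^\top X+\Sigma_w)^{-1}\big].
\]
Since $R^*(n)\ge r(\sigma)$, the claim follows for $\sigma>0$.

For $\sigma=0$, realize the noise at level $\sigma$ as a Brownian motion at time $\sigma^2$. As $\sigma\downarrow0$, the posterior means form a bounded martingale that converges to $\E[\beta_\star\mid X,X\beta_\star]$. Thus $r(\sigma)\to r(0)$. The ridge estimators converge almost surely to the noiseless minimum-norm interpolator. By Fatou's lemma, its worst-case risk is at most $\pi^2r(0)\le\pi^2R^*(n)$.

\paragraph{Part (ii).}
A linear estimator has the form $A(X)X\beta_\star$. Its average loss over the vertices is $\|I-A(X)X\|_F^2$, which is at least $1$ because $X$ has a nontrivial kernel.

That kernel is spanned by a vector $v$, which we may take to be uniform on the unit sphere. So $\hat\beta^{\,0}_J=\beta_\star+\hat sv$ and the loss is $\hat s^2$. The penalty is strictly convex and tends to infinity at the boundary of its domain. Hence $\hat s$ is the unique zero, on the corresponding interval, of
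\[
F(s)=\sum_jv_j\tan\big(a(\beta_{\star j}+sv_j)\big),\qquad
F'(s)=a\sum_jv_j^2\Big(1+\tan^2\big(a(\beta_{\star j}+sv_j)\big)\Big)\ge a .
\]
Take any sequence of signals $\beta_\star\in[-1,1]^p$, and put $\alpha=p^{-1}\sum_j\tan^2(a\beta_{\star j})\le\tan^2a$. Then $\E F(0)^2=\alpha$ and $\E F(0)^4\le3\alpha^2$. Since $|\hat s|\le|F(0)|/a$, both $\hat s^2$ and $F(0)^2$ are uniformly integrable.

As $p\to\infty$, both $\max_j|v_j|$ and $\sum_jv_j^2\tan^2(a\beta_{\star j})-\alpha$ tend to $0$ in probability. The function $\tan^2$ is uniformly continuous on a neighborhood of $[-a,a]$. Hence $F'(s)-a(1+\alpha)\to0$ in probability, uniformly for $s$ between $0$ and $\hat s$. By the mean value theorem and uniform integrability,
\[
\E\hat s^2=\frac{\alpha}{a^2(1+\alpha)^2}+o(1)\le\frac1{4a^2}+o(1).
\]
The sequence of signals was arbitrary, so this bounds the worst-case risk. Letting $a\uparrow\pi/2$ gives $\limsup_pR^*(p-1)\le\pi^{-2}$. Part (i) and the bound for linear estimators give $R^*(p-1)\ge\pi^{-2}$. \qed

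\end{document}
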